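\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Coroll}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Ass}{Assumption}
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\title{\textbf{Large factor model estimation at minimax uniform rates\\
for latent eigenvalues of any size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives uniform error bounds for loadings, factor scores and common components in a high-dimensional approximate factor model, with no lower bound on the latent eigenvalues and no gap between them. The latent rank is unknown. The residuals need four moments and may be nonlinearly dependent across variables. The estimates combine the Gram matrix of two independent subsamples with a data-driven trimming of the variables. For fixed rank and weakly dependent residuals, matching lower bounds give the minimax rate of each factor and of the common components, up to constants, for any configuration of the latent eigenvalues. In particular, evenly spread loadings allow the common components to be estimated at the rate of the pervasive case, however weak the factors are. With eigenvalues of order $p^{\alpha}$ and $q$ moments, the sharp threshold for uniformly consistent factor scores is $\alpha>2/(q+2)$.
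\end{abstract}

\section{Introduction}

Many modern datasets record more variables than observations, and a common way to describe them is through a few unobserved drivers. The factor model writes a centered $p$-dimensional vector as
\begin{equation}\label{model}
x=Bf+\epsilon,
\end{equation}
where $B$ is a $p\times r$ matrix with rows $b_j'$, the factors have $V(f)=I_r$, and the residual has $V(\epsilon)=S^*$ and is uncorrelated with $f$. The covariance matrix of $x$ is then $\Sigma^*=BB'+S^*$. From a sample $x_1,\dots,x_n$, one wishes to recover the loadings $b_j$, the scores $f_k$ and the common components $b_j'f_k$, with an error that is small for all $j$ and $k$ at once.

The classical tool is principal component analysis (PCA). Chamberlain and Rothschild (1983) justify it for non-diagonal $S^*$, and Bai (2003) derives its limit theory when the eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of $BB'$ are of order $p$. Fan et al.\ (2013) obtain uniform rates in that pervasive case. At the other extreme, Onatski (2012) shows that PCA is inconsistent for bounded latent eigenvalues.

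Farn\`e and Montanari (2021) consider eigenvalues of order $p^{\alpha}$, with $O(p^{\delta})$ non-zeros in each row of $S^*$. Their Theorem 1, in the unnormalized form derived in their Appendix B.1, gives the uniform rates
\begin{equation}\label{fm}
p^{\delta/2}\sqrt{\frac{\log p}{n}}+p^{\frac12-\alpha},\qquad
\frac{p^{1-\alpha}}{\sqrt n}+n^{\frac14}p^{1-\frac{3\alpha}2},\qquad
n^{\frac14}p^{1-\frac{3\alpha}2}+(\log n)^{c}p^{\delta/2}\sqrt{\frac{\log p}{n}}
\end{equation}
for loadings, scores and common components, respectively. The last two can vanish only if $\alpha>3/4$. Their Theorem 2 extends the statement to the estimates obtained by nuclear norm plus $l_1$ norm penalization. Later work reaches weaker factors, but the uniform bounds available under cross-sectional dependence still require $\lambda_r$ to exceed a threshold.

In this paper, we remove that requirement and determine the optimal rates. For fixed rank and weakly dependent residuals, the minimax uniform error of the $i$-th factor is of order
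\[
t_n\min\Big\{1,\ \frac1{\sqrt{\lambda_i}}+\frac{\sqrt{p/n}}{\lambda_i}\Big\},
\]
whatever the other eigenvalues are. Here $t_n\asymp n^{1/q}$ under $q\ge4$ moments and $t_n\asymp\sqrt{\log n}$ under sub-Gaussian tails. If the latent eigenvector matrix has rows of norm at most $\xi$, all common components are estimated with error of order
\[
t_n\Big\{\sqrt{\frac{\log p}{n}}+\xi\Big(1+\frac pn\Big)^{1/4}\Big\},
\]
with no condition on the eigenvalues.

Section \ref{back} reviews the closest results. Section \ref{est} defines the estimates and states their error bounds. Section \ref{opt} contains the lower bounds, and Section \ref{concl} concludes. The proofs are in the Appendix.

\section{Theoretical background}\label{back}

\subsection{Notation}

We use the following norms.
\begin{description}
\item[(i)] For vectors, $\|\cdot\|$ is the Euclidean norm.
\item[(ii)] For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|A\|_{1,v}=\max_i\sum_j|A_{ij}|$.
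\item[(iii)] For random variables, $\|z\|_{(q)}=(E|z|^q)^{1/q}$ if $4\le q<\infty$. The value $q=\infty$ stands for the sub-Gaussian norm $\|z\|_{(\infty)}=\sup_{4\le s<\infty}2s^{-1/2}\|z\|_{(s)}$. All these norms dominate $\|z\|_{(4)}$.
\end{description}
The symbol $\preceq$ denotes the semidefinite order, and $e_j$ is the $j$-th coordinate vector. After a rotation of $f$, we write $B=U\Lambda^{1/2}$, where $U'U=I_r$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_r>0$. We let $\xi$ be an upper bound for the row norms of $U$, and we assume $p\ge3$.

\subsection{State of the art}

Bai and Ng (2023) and Choi and Yuan (2024) study PCA for $\alpha<1$. The work closest to ours is Fan et al.\ (2024). They assume that $r$ is known, that $\epsilon=S^{*1/2}z$ with independent sub-Gaussian entries in $z$, and that $\lambda_r\gtrsim(1+p/n)\log(n+p)$ at unit noise level. They obtain a distribution theory and the uniform score rate $\sqrt{r/\lambda_r}\,\log(n+p)$. Lyu and Yuan (2025) reach weaker factors by exploiting their serial correlation, again with known rank, linear sub-Gaussian residuals and a lower bound on $\lambda_r$.

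For independent Gaussian noise, the rate $\lambda_r^{-1/2}+\sqrt{p/n}/\lambda_r$ of the \emph{average} score error goes back to Cai and Zhang (2018). Row-wise bounds are obtained by deleting or imputing the diagonal of the Gram matrix in Cai et al.\ (2021), Abbe et al.\ (2022), Agterberg et al.\ (2022) and Zhou and Chen (2025). These results use independent entries or sub-Gaussian rows, together with a lower bound on an eigenvalue or an eigengap.

Two papers treat single entries without pervasiveness, both under independent noise entries. Zhu (2019) finds the minimax rate $\min\{1,\sqrt{(1+p/n)/\lambda_1}\}$ for one missing entry of a bounded deterministic matrix of rank one. Tran and Vu (2025) give sup-norm guarantees for noisy matrix completion without a gap condition.

Compared with the factor model results above, the framework of this paper has these advantages:
\begin{enumerate}
\item the rank is unknown, and no eigenvalue threshold, eigengap or bound on the condition number is imposed;
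\item each factor is recovered at its own rate, even when other factors cannot be detected;
\item four moments are enough, with no linear structure in $\epsilon$ and no independence between $f$ and $\epsilon$;
\item the rates for scores and common components are shown to be minimax, with no logarithmic slack.
\end{enumerate}

Several ingredients are borrowed. Scores computed from weights learned on other data are the diversified projections of Fan and Liao (2022). The Gram matrix of two subsamples plays the role of diagonal deletion. Discarding or reweighting heavy rows is a familiar device in matrix estimation (Keshavan et al., 2010; Cohen et al., 2015), and the loadings are medians of means (see Lugosi and Mendelson, 2019). To our knowledge, the new steps are the gap-free analysis of the weights in Lemma \ref{gapfree} and the trimming test in Lemma \ref{trim}.

\section{Factor model estimation under arbitrary pervasiveness}\label{est}

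\subsection{Derivation of estimates}

The procedure uses a failure probability $\gamma\in(0,1)$, a large constant $C_0$, and three moment bounds $K,\sigma,M\ge1$ specified in Assumption \ref{ass}. It does not use $r$, $\Lambda$, $\xi$, $q$ or the sparsity of $S^*$. Set
\[
\tau=\sigma\sqrt{\sigma^2+M^2p/n},\qquad \psi=C_0\tau,\qquad m=\lfloor n/8\rfloor .
\]
Divide the first $8m$ observations into eight consecutive blocks, and let $Y_l$ be the $m\times p$ matrix with rows $x_k'/\sqrt m$ from block $l$. In $Y_1,Y_2,Y_4,Y_5$, replace by zero the rows with $\|x_k\|>4K^2M\sqrt p$.

\emph{Step 1: weights.} Let $\wh r$ be the number of singular values of $Y_1Y_2'$ larger than $\psi$, and let $V$ contain the corresponding right singular vectors. Define the $p\times\wh r$ matrix
\[
W=Y_2'V\,(V'Y_2Y_2'V+\psi^2I)^{-1/2}.
\]

\emph{Step 2: trimming.} A variable with a large weight passes its own residual into the scores, which biases its estimated loading. We therefore discard as many heavy variables as the data allow. Let $W_J$ be $W$ with its $J$ longest rows set to zero, where $J$ ranges over $0$, $p$ and the powers $1,2,4,\dots$ below $p$. Let $\wh J$ be the largest such $J$ for which
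\begin{equation}\label{test}
\sigma\|W-W_J\|\le3,\qquad Y_3WW'Y_3'\preceq8\,Y_3W_JW_J'Y_3'+800K^2I_m .
\end{equation}
The value $J=0$ always qualifies. Put $T=W_{\wh J}$. Compute a second matrix $\bar T$ by applying Steps 1 and 2 to $Y_4,Y_5,Y_6$.

\emph{Step 3: scores.} Define
\[
\wh G=I+T'Y_7'Y_7T,\qquad D=(I+\bar T'Y_7'Y_7\bar T)^{-1}\bar T'Y_7'Y_7T .
\]
The ridge coefficient $D$ expresses the second set of weights in the coordinates of the first. The scores are
\[
\wh f_k=\wh G^{-1/2}D'\bar T'x_k\quad(k\le3m),\qquad
\wh f_k=\wh G^{-1/2}T'x_k\quad(3m<k\le n).
\]

\emph{Step 4: loadings.} From block 8, form $L=\lceil8\log(8p^2/\gamma)\rceil$ disjoint groups of size $\lfloor m/L\rfloor$. Let $\wh b_j$ be the coordinate-wise median of the $L$ group averages of $x_{k,j}\wh f_k$.

The common components are estimated by $\wh b_j'\wh f_k$, which is zero if $\wh r=0$.

\subsection{Consistency of estimates}

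\begin{Ass}\label{ass}
The pairs $(f_k,\epsilon_k)$ are independent copies of a centered pair $(f,\epsilon)$ with $V(f)=I_r$ and $E(f\epsilon')=0$. For some $q\in[4,\infty]$ and all unit vectors $a\in\R^r$, $w\in\R^p$:
\begin{enumerate}
\item $\|a'f\|_{(q)}\le K$ and $\|a'U'\epsilon\|_{(q)}\le K$;
\item $\|w'\epsilon\|_{(q)}\le K\sigma$;
\item each coordinate of $x$ has fourth moment at most $M^4$.
\end{enumerate}
\end{Ass}

We call the residuals \emph{weakly dependent} when $\sigma$ and $\|S^*\|_{1,v}$ are bounded. The following theorem does not require this. Its rates involve
\[
\eta_i=\min\Big\{1,\frac1{\sqrt{\lambda_i}}+\frac{\tau}{\lambda_i}\Big\},\qquad
Q=\mathrm{diag}(\eta_1,\dots,\eta_r),\qquad
\rho=\max_{j\le p}\|Qb_j\|,
\]
\[
\omega_n=M\sqrt{\frac{r(r+\log p)}n}+\eta_r\min\big\{M,\ \sqrt r\,\rho\,\|S^*\|_{1,v}\big\},\qquad
t_n=\begin{cases}\sqrt r\,n^{1/q},&q<\infty,\\ \sqrt{r+\log n},&q=\infty.\end{cases}
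\]

\begin{Thm}\label{upper}
Let Assumption \ref{ass} hold. There are constants $C_0,C,C'$, depending only on $K$ and $\gamma$, such that the following holds with probability at least $1-\gamma$ whenever $n\ge C'r^2\log p$. We have $\wh r\le r$ and $\max_k\|f_k\|\le Ct_n$, and there are an $\wh r\times r$ matrix $H$ and vectors $h_1,\dots,h_r$ with
\begin{align}
\max_{j\le p}\|\wh b_j-Hb_j\|&\le C\omega_n,\label{r1}\\
\max_{k\le n}\|\wh f_k-Hf_k\|&\le Ct_n\eta_r,\label{r2}\\
\max_{k\le n}|h_i'\wh f_k-f_{k,i}|&\le Ct_n\eta_i,\qquad i=1,\dots,r,\label{r3}\\
\max_{j\le p,\,k\le n}|\wh b_j'\wh f_k-b_j'f_k|&\le C\Big\{t_n\rho+\omega_n\big(t_n\eta_r+\max_{k\le n}\|f_k\|\big)\Big\}.\label{r4}
\end{align}
Moreover, $\|H'H-I_r\|\le C(\eta_r^2+r/\sqrt n)$. If $\lambda_r\ge C'\tau$, then $\wh r=r$ and $\|H'H-I_r\|\le1/2$.
\end{Thm}

In the range of Fan et al.\ (2024), with $\sigma$ and $M$ bounded, the bound (\ref{r2}) is of order $\sqrt{(r+\log n)/\lambda_r}$. It vanishes more generally as soon as $\lambda_r\gg t_n^2+t_n\sqrt{p/n}$. The common components need no eigenvalue condition at all.

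\begin{Coroll}\label{any}
In Theorem \ref{upper}, let $K,M,r$ be bounded and the residuals weakly dependent. Then, uniformly over $\Lambda$,
\[
\max_{j,k}|\wh b_j'\wh f_k-b_j'f_k|\lesssim t_n\Big\{\sqrt{\frac{\log p}n}+\xi\Big(1+\frac pn\Big)^{1/4}\Big\}.
\]
If $\xi=O(p^{-1/2})$, the bound is $O\{t_n(\sqrt{\log p/n}+p^{-1/2})\}$.
\end{Coroll}

A growing $\sigma$ lets us cover the moment conditions behind (\ref{fm}). Assumption 2.2 of Farn\`e and Montanari (2021) requires $E(\epsilon_1'\epsilon_2)^4=O(p^{2\alpha})$. For independent observations this forces $\mathrm{tr}(S^{*2})=O(p^{\alpha})$, which conflicts with their lower bound on the eigenvalues of $S^*$ when $\alpha<1$. We use the weaker condition $O(p^2)$. The other model conditions below are taken from their Theorem 1.

\begin{Coroll}\label{orig}
Consider i.i.d.\ observations from (\ref{model}), with $r$ fixed, $\lambda_r\gtrsim p^{\alpha}$, $0\le\alpha\le1$ and $n\ge\sqrt p$. Suppose that the loadings are bounded, that the coordinates of $f$ and $\epsilon$ have uniformly exponential-type tails, and that $S^*$ has $O(p^{\delta})$ non-zeros per row. Suppose also that $E\|B'\epsilon\|^4=O(p^{2\alpha})$ and $E(\epsilon_1'\epsilon_2)^4=O(p^2)$. Take $\sigma=p^{1/4}$. With probability $1-\gamma-o(1)$, the errors in (\ref{r1}), (\ref{r2}) and (\ref{r4}) are at most of order
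\[
\sqrt{\frac{\log p}n}+\min\{p^{\frac12-\alpha},p^{1+\delta-2\alpha}\},\qquad
n^{\frac14}p^{\frac12-\alpha},\qquad
n^{\frac14}p^{\frac12-\alpha}+(\log n)^c\sqrt{\frac{\log p}n},
\]
where $c$ depends on the tail exponent of $f$.
\end{Coroll}

None of these rates exceeds its counterpart in (\ref{fm}), and the terms containing $n^{1/4}$ are smaller by the factor $p^{(1-\alpha)/2}$.

Serial dependence can also be allowed. Under geometric mixing, it costs a logarithmic factor in the effective sample size.

\begin{Coroll}\label{mix}
Replace independence in Assumption \ref{ass} by strict stationarity, with $\beta$-mixing coefficients $\beta(\cdot)$. For an integer $d\ge1$, form the eight blocks from the $n'=\lfloor n/(2d)\rfloor$ observations $x_{2d},x_{4d},\dots$. In Step 3, use the cut point $6md+d$ instead of $3m$. Then Theorem \ref{upper} holds with probability at least $1-\gamma-n\beta(d)$, with $n'$ replacing $n$ except in $t_n$ and in the range of $k$.
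\end{Coroll}

The proofs are in Appendices \ref{pupper} and \ref{pcor}.

\section{Optimality properties of the estimates}\label{opt}

Fix $q$ and $r$, take $\sigma=1$, and let $K,M$ be sufficiently large constants depending on $q$. Let $\mathcal P(\Lambda,\xi)$ be the set of models that satisfy Assumption \ref{ass}, have latent eigenvalues $\Lambda$, have row norms of $U$ at most $\xi$, and have $\|S^*\|_{1,v}\le2$. We assume
\begin{equation}\label{range}
\xi\le1/2,\qquad \max\{\lambda_1,\xi^{-2}\}\le p/(8r).
\end{equation}
Up to constants, this is the whole feasible range. The quantity $\bar b_i=\min\{1,\xi\sqrt{\lambda_i}\}$ is the order of the largest possible loading on factor $i$. Put
\[
\bar\rho=\max_{i\le r}\bar b_i\eta_i,\qquad \bar\omega=\min\{\bar b_1,\sqrt{\log p/n}\}.
\]

\begin{Thm}\label{lower}
There are $c>0$ and $n_0$, depending only on $q$ and $r$, with the following property. Let $n,p\ge n_0$ and let (\ref{range}) hold. For any estimators $\wh f_k,\wh b_j\in\R^r$ and $\wh\chi_{jk}\in\R$, each of the following inequalities has probability at least $1/2$ under some model in $\mathcal P(\Lambda,\xi)$:
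\begin{align}
\inf_{h\in\R^r}\max_k|h'\wh f_k-f_{k,i}|&\ge c\,t_n\eta_i\qquad\text{for any given } i\le r,\label{l1}\\
\max_{j,k}|\wh\chi_{jk}-b_j'f_k|&\ge c\,t_n(\bar\rho+\bar\omega),\label{l2}\\
\inf_{A\in\R^{r\times r}}\max_j\|A\wh b_j-b_j\|&\ge c\,(\bar b_r/\lambda_r+\bar\omega)\qquad\text{if }\lambda_r\ge1.\label{l3}
\end{align}
In (\ref{l1}) and (\ref{l2}), the model can be taken with $S^*=I_p$.
\end{Thm}

The infima let an oracle choose the best linear transformation, so these bounds do not stem from rotational ambiguity. By the minimax rate we mean the order of the smallest error that some estimator guarantees with probability $3/4$ over the whole class.

\begin{Coroll}\label{minimax}
In the setting of Theorem \ref{lower}, let $n\ge C'r^2\log p$. The right sides of (\ref{l1}) and (\ref{l2}) are the minimax rates. So is the right side of (\ref{l3}), provided that $\lambda_r\ge C'\tau$ and $\lambda_r\ge\min\{p/n,\xi^2p\}$.
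\end{Coroll}

To read this result, take $\lambda_i\asymp p^{\alpha}$ and $n\asymp p^{\nu}$ with $\nu>0$. For finite $q$, uniformly consistent scores exist exactly when $t_n\eta_r\to0$, that is, when
\[
\frac{q(1-2\alpha)}{q-2}<\nu<\frac{q\alpha}2 .
\]
Such a $\nu$ exists if and only if $\alpha>2/(q+2)$. The threshold is $1/3$ with four moments and tends to $0$ as $q$ grows. The choice $\lambda_i=\tau$ gives $\bar\rho\asymp\min\{1,\xi(1+p/n)^{1/4}\}$, so the exponent $1/4$ in Corollary \ref{any} is sharp.

A finer analysis of PCA could not deliver these rates. As is known from the work on diagonal deletion, unequal residual norms can dominate the Gram matrix. The following example makes this explicit.

\begin{Prop}\label{pca}
Let $r=1$, with bounded loadings, $\lambda_1=p^{1/3}$ and $n=\lfloor\sqrt p\rfloor$. Let $\epsilon=sz$, where $f$, $z$ and $s$ are independent, $f$ and $z$ are standard normal, and $s^2$ is uniform on $\{1/2,3/2\}$. The PCA scores satisfy
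\[
\inf_h\frac1n\sum_{k=1}^n(h\wh f_k^{PCA}-f_k)^2\ge\frac12-o_p(1),
\]
whereas the bound (\ref{r3}) is $O(p^{-1/12}\sqrt{\log p})$.
\end{Prop}

The proofs are in Appendices \ref{plower} and \ref{plast}.

\section{Conclusions}\label{concl}

We have bounded the uniform errors of loadings, scores and common components for latent eigenvalues of any size, under moment conditions alone. For fixed rank and weakly dependent residuals, the rates for the scores and the common components are minimax. The loading rate is minimax under the additional conditions of Corollary \ref{minimax}.

We do not claim optimality for the loadings outside that range, nor in the dependence on a growing $r$, $\sigma$ or $\|S^*\|_{1,v}$. The procedure needs upper bounds on the moments, and its constants are chosen for the proofs. Its numerical calibration and its limit distribution are not studied here.

\appendix
\section{Key results from the literature}

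\begin{Lemma}[Tikhomirov, 2018, Theorem 1, special case]\label{tik}
Let $z_1,\dots,z_{2m}\in\R^m$ be i.i.d.\ and centered, with identity covariance and $\|u'z_1\|_{(4)}\le3\|u\|$ for all $u$. With probability at least $1-1/m$, $\|\sum_kz_kz_k'\|\le C(m+\max_k\|z_k\|^2)$, where $C$ is absolute.
\end{Lemma}

\begin{Lemma}[Median of means; Lugosi and Mendelson, 2019]\label{mom}
Take $L$ disjoint groups of $d$ i.i.d.\ variables with variance at most $v^2$. The median of the group averages is within $2v/\sqrt d$ of the mean with probability at least $1-e^{-L/8}$.
\end{Lemma}

\begin{Lemma}[Fano's inequality for lists]\label{fano}
Let $\ell$ be uniform on $N$ points. A list of at most $N_1<N$ points computed from data $\mathcal D$ contains $\ell$ with probability at most $\{I(\ell;\mathcal D)+\log2\}/\log(N/N_1)$. The mutual information $I(\ell;\mathcal D)$ is at most the average Kullback--Leibler divergence of the law of $\mathcal D$ given $\ell$ from any fixed law.
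\end{Lemma}

\section{Proofs}

\subsection{Proof of Theorem \ref{upper}}\label{pupper}

In this subsection, constants depend only on $K$ and $\gamma$. We choose $C_0\ge64K^2$ first and $C'$ last. We begin with two probabilistic lemmas.

\begin{Lemma}\label{basic}
Let $z_1,z_2,\dots$ be copies of a vector $z$ of dimension at most $r$, with $\|u'z\|_{(q)}\le\kappa\|u\|$ for all $u$.
\begin{enumerate}
\item[(a)] If the copies are independent, $E\|m^{-1}\sum_{k\le m}z_kz_k'-Ezz'\|_F^2\le\kappa^4r^2/m$.
\item[(b)] For any joint law, $\max_{k\le n}\|z_k\|\le C\kappa t_n$ with probability at least $1-\gamma/24$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Minkowski's inequality gives $E\|z\|^s\le(\kappa\sqrt r)^s$ for $s=4$, and for $s=q$ if $q<\infty$. The left side of (a) is at most $E\|z\|^4/m$. For finite $q$, (b) follows from Markov's inequality and a union bound. For $q=\infty$, apply the sub-Gaussian tail bound to each $k$ and to each point of a $1/2$-net of the sphere with at most $5^r$ points.
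\end{proof}

\begin{Lemma}\label{gram}
Let $N_1,N_2$ be $m\times p$ matrices whose $2m$ rows are independent copies of a vector $y$, with $\|y\|\le R$ and $\|u'y\|_{(4)}\le\kappa\|u\|$ for all $u$. Then
\[
E\|N_2\|^2\le C(R^2+\kappa^2m),\qquad E\|N_1N_2'\|^2\le C\kappa^2m(R^2+\kappa^2m).
\]
\end{Lemma}

\begin{proof}
We first prove the bound on $E\|N_2\|^2$ when $p=m$. By scaling, let $\kappa=1$. Extend $N_2$ to $2m$ rows and multiply the rows by independent random signs, which cannot decrease its norm. Add an independent matrix $\mathcal G$ with independent $N(0,I-Eyy')$ rows. The rows of the sum satisfy the hypotheses of Lemma \ref{tik} and have norm at most $R+\|\mathcal G\|$. Hence $\|N_2\|^2\le C(m+R^2+\|\mathcal G\|^2)$ outside an event of probability at most $1/m$. On that event, use $\|N_2\|^2\le mR^2$. Since $E\|\mathcal G\|^2\le Cm$, the square case follows.

For general $p$, a row of $N_1N_2'$ has squared norm $\zeta=\|N_2y\|^2$. Given $y$, its mean $\mu$ is at most $\mu_0=m\kappa^2R^2$, and its variance is at most $\mu_0^2/m$. On $\{\zeta>2\mu_0\}$ we have $\zeta\le2(\zeta-\mu)^2/\mu_0$. The rows with $\zeta>2\mu_0$ therefore form a matrix with expected squared Frobenius norm at most $2\mu_0$.

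Set those rows to zero. Given $N_2$, the square case applies to the remaining matrix, with parameters $\sqrt{2\mu_0}$ and $\kappa\|N_2\|$. Writing $s=E\|N_2\|^2$, we obtain
\begin{equation}\label{boot}
E\|N_1N_2'\|^2\le C\kappa^2m(R^2+s).
\end{equation}

We finish by the standard decoupling argument. Let $\Pi$ be diagonal with independent fair $0$--$1$ entries. The off-diagonal part of $N_2N_2'$ equals $4E_\Pi[\Pi N_2N_2'(I-\Pi)]$. For fixed $\Pi$, the matrix in brackets has the law of $\Pi N_1N_2'(I-\Pi)$. Thus
\[
s\le R^2+4E\|N_1N_2'\|\le R^2+C\kappa\sqrt{m(R^2+s)}.
\]
This gives $s\le C(R^2+\kappa^2m)$, and (\ref{boot}) gives the second bound.
\end{proof}

Write $Y_l=\Phi_lB'+Z_l$, where $\Phi_l$ and $Z_l$ have rows $f_k'/\sqrt m$ and $\epsilon_k'/\sqrt m$, with the same rows set to zero as in $Y_l$. Let $P=I-UU'$. Let $\mathcal E$ be the event that, for $l=1,2$,
\begin{equation}\label{event}
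\tfrac14I\preceq\Phi_l'\Phi_l\preceq4I,\qquad\|Z_lU\|\le2K,\qquad
\|Y_1PY_2'\|\le\psi,\qquad\sigma\|Y_2P\|\le\psi .
\end{equation}

Since $E\|x\|^2\le M^2p$, a row is set to zero with probability at most $1/(16K^4)$. By the Cauchy--Schwarz inequality, $\frac34I\preceq E\Phi_l'\Phi_l\preceq I$. Lemma \ref{basic}(a) then shows that the first two conditions fail with probability at most $Cr^2/m$. Because $Px=P\epsilon$, Lemma \ref{gram} applies to $\sqrt m\,Y_lP$ with $R=4K^2M\sqrt p$ and $\kappa=K\sigma$. By Markov's inequality, the last two conditions fail with probability $O(C_0^{-2})$. Hence $\Pr(\mathcal E)\ge1-\gamma/8$ for large $C_0$ and $C'$.

\begin{Lemma}\label{gapfree}
Let the subscripts $+$ and $-$ select the factors with $\lambda_i>\psi$ and $\lambda_i\le\psi$. On $\mathcal E$, we have $\wh r\le r$,
\begin{equation}\label{wnorm}
\|W\|\le1,\qquad\|PW\|\le1/\sigma,\qquad\|(I-U_+U_+')W\|\le2/\sigma,
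\end{equation}
and, for a constant $C_1\ge1$,
\begin{equation}\label{dual}
\|Q^{-1}y\|\le C_1(\|y\|+\|W'By\|)\qquad\text{for all }y\in\R^r .
\end{equation}
\end{Lemma}

\begin{proof}
Put $A_l=Y_lU=\Phi_l\Lambda^{1/2}+Z_lU$. Then $Y_1Y_2'=A_1A_2'+Y_1PY_2'$, and Weyl's inequality gives $\wh r\le r$. Since $\sqrt\psi\ge8K\sigma$, (\ref{event}) shows that $\|A_{2,-}\|\le3\sqrt\psi$ and that the smallest singular value of $A_{2,+}\Lambda_+^{-1/2}$ is at least $1/4$. The definition of $W$ gives $\|W\|\le1$, $\|PW\|\le\|Y_2P\|/\psi$ and $\|U_-'W\|\le\|A_{2,-}\|/\psi\le1/\sigma$. This proves (\ref{wnorm}).

Fix $a\in\R^r$. We construct a short vector $c$ with $B'Wc$ close to $a$. By the singular value bound, there is $v_0\in\R^m$ with
\[
A_{2,+}'v_0=\Lambda_+^{-1/2}a_+,\qquad\|v_0\|\le4\|\Lambda_+^{-1}a_+\| .
\]
Let $v=VV'v_0$ and $z=A_2'(v_0-v)$. As $v_0-v$ is orthogonal to $V$, we have $\|Y_1Y_2'(v_0-v)\|\le\psi\|v_0\|$. Therefore
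\[
\tfrac12\|\Lambda^{1/2}z\|-2K\|z\|\le\|A_1z\|\le2\psi\|v_0\|.
\]
We also have
\[
\|z\|\le\|z_+\|+\|z_-\|\le\psi^{-1/2}\|\Lambda^{1/2}z\|+3\sqrt\psi\,\|v_0\|.
\]
Together these give $\|\Lambda^{1/2}z\|\le12\psi\|v_0\|$ and $\|z\|\le15\sqrt\psi\,\|v_0\|$.

The vector $w=Y_2'v$ equals $Wc$ for a vector $c$ with $\|c\|^2=\|w\|^2+\psi^2\|v\|^2$. Since $U'w=A_2'v_0-z$ and $\|Pw\|\le\psi\|v_0\|$,
\[
\|B'Wc-a\|\le\|a_-\|+15\psi\|v_0\|,\qquad
\|c\|\le\|\Lambda_+^{-1/2}a_+\|+20\psi\|v_0\| .
\]
If $\lambda_i\le\psi$, then $\eta_i\ge1/C_0$. If $\lambda_i>\psi$, then $\eta_i=\lambda_i^{-1/2}+\tau/\lambda_i$. Both right sides are therefore at most $C_1\|Qa\|$. It follows that
\[
a'y=(a-B'Wc)'y+c'W'By\le C_1\|Qa\|\,(\|y\|+\|W'By\|).
\]
The choice $a=Q^{-2}y$ proves (\ref{dual}).
\end{proof}

\begin{Lemma}\label{trim}
With probability at least $1-\gamma/4$, the matrix $T$ has at most $r$ columns and, with $\Gamma=B'T$:
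\begin{enumerate}
\item[(a)] $\|c'T'\epsilon\|_{(q)}\le5K\|c\|$ for all $c$, where $T$ is held fixed and $\epsilon$ is a new residual;
\item[(b)] $Q^{-2}\preceq C(I+\Gamma\Gamma')$;
\item[(c)] every row of $T$ has norm at most $C\sqrt r\,\rho$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Condition on the first two blocks and assume $\mathcal E$. Assumption \ref{ass} gives $\|w'\epsilon\|_{(q)}\le K(\|w\|+\sigma\|Pw\|)$ for every $w$. If $J$ satisfies the first condition in (\ref{test}), then $\|W_J\|\le1$ and $\sigma\|PW_J\|\le4$. Thus (a) holds for every such $W_J$, and in particular for $T$.

There are $O(\log p)$ such values of $J$, and they do not depend on block 3. By Lemma \ref{basic}(a), outside an event of probability $Cr^2\log p/m\le\gamma/8$, we have $\frac14I\preceq\Phi_3'\Phi_3\preceq4I$ and $\|Z_3W_J\|\le6K$ for all of them. For these $J$, which include $0$ and $\wh J$,
\begin{equation}\label{block3}
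\|W_J'Y_3'u-W_J'B\Phi_3'u\|\le6K\|u\|\qquad(u\in\R^m).
\end{equation}

Given $y$, take $u=\Phi_3(\Phi_3'\Phi_3)^{-1}y$, so that $\Phi_3'u=y$ and $\|u\|\le2\|y\|$. The second condition in (\ref{test}) and (\ref{block3}) give $\|W'By\|\le3\|T'By\|+C\|y\|$. Substitution in (\ref{dual}) proves (b).

For (c), we show that every candidate $J\le J_0=(2C_1\sigma\rho)^{-2}$ passes (\ref{test}). The rows of $U_+$ have norm at most $\rho$, because $\eta_i\ge\lambda_i^{-1/2}$ when $\lambda_i>\psi$. By (\ref{wnorm}),
\[
\|W-W_J\|\le\sqrt J\rho+2/\sigma\le3/\sigma,
\]
which is the first condition. Next, $|b_j'y|\le\rho\|Q^{-1}y\|$ for every $j$, so (\ref{dual}) gives
\[
\|(W-W_J)'By\|\le\sqrt J\rho\,\|Q^{-1}y\|\le\tfrac12(\|y\|+\|W'By\|).
\]
Hence $\|W'By\|\le2\|W_J'By\|+\|y\|$. Taking $y=\Phi_3'u$ and using (\ref{block3}), we get
\[
\|W'Y_3'u\|\le2\|W_J'Y_3'u\|+20K\|u\|.
\]
Squaring gives the second condition.

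If $\wh J=p$, then $T=0$ and (c) holds. Otherwise the next candidate is at most $2\wh J+1$ and fails the test, so $\wh J+1>J_0/2$. By (\ref{wnorm}), $\|(I-U_+U_+')W\|_F^2\le4r/\sigma^2$. Among the $\wh J+1$ longest rows of $W$, one therefore has norm at most
\[
\rho+\frac{2\sqrt r}{\sigma(\wh J+1)^{1/2}}\le C\sqrt r\,\rho .
\]
No row of $T$ is longer than that row.
\end{proof}

\emph{The remaining events.} Assume that $T$ and $\bar T$ both satisfy Lemma \ref{trim}, and put $\bar\Gamma=B'\bar T$. Part (b) implies
\begin{equation}\label{ridge}
\min_c\{\|\Gamma c-a\|^2+\|c\|^2\}=a'(I+\Gamma\Gamma')^{-1}a\le C\|Qa\|^2,
\end{equation}
and the same holds for $\bar\Gamma$. Let $\Omega=I+T'S^*T$ and $G=I+T'\Sigma^*T=\Gamma'\Gamma+\Omega$. Then $I\preceq\Omega\preceq26K^2I$, and $\|u'G^{-1/2}T'x\|_{(q)}\le6K\|u\|$ for a new observation $x$.

Apply Lemma \ref{basic}(a) to block 7, conditionally on $T$ and $\bar T$. Outside an event of probability $\gamma/8$, we have $\frac14I\preceq\Phi_7'\Phi_7\preceq4I$, $\|Z_7T\|\le6K$, $\|Z_7\bar T\|\le6K$, and
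\begin{equation}\label{delta}
\Delta=G^{-1/2}\wh GG^{-1/2}-I\quad\text{satisfies}\quad\|\Delta\|\le Cr/\sqrt n\le1/2 .
\end{equation}
The matrix $T$ is independent of the observations with $k>3m$, and $\bar T$ is independent of those with $k\le3m$. By Lemma \ref{basic}(b), outside a further event of probability $\gamma/8$,
\begin{equation}\label{maxima}
\max_{k\le n}\|f_k\|+\max_{k>3m}\|T'\epsilon_k\|+\max_{k\le3m}\|\bar T'\epsilon_k\|\le Ct_n .
\end{equation}

\emph{A bound for all linear combinations of the scores.} For $a\in\R^r$ and $c\in\R^{\wh r}$, set $\mathcal L=\|\Gamma c-a\|+\|c\|+\|Qa\|$. We claim that, simultaneously for all $a$ and $c$,
\begin{equation}\label{master}
\max_{k\le n}|c'\wh G^{1/2}\wh f_k-a'f_k|\le Ct_n\mathcal L .
\end{equation}
For $k>3m$, the difference is $(\Gamma c-a)'f_k+c'T'\epsilon_k$, and (\ref{maxima}) applies.

For $k\le3m$, the difference is $(\bar\Gamma Dc-a)'f_k+(Dc)'\bar T'\epsilon_k$. The vector $Dc$ minimizes $\|Y_7\bar T\bar c-Y_7Tc\|^2+\|\bar c\|^2$ over $\bar c$. Let $\bar c_0$ be the minimizer in (\ref{ridge}) for $\bar\Gamma$. Both $Y_7Tc$ and $Y_7\bar T\bar c_0$ are within $C\mathcal L$ of $\Phi_7a$, and $\|\bar c_0\|\le C\mathcal L$. Comparison with $\bar c_0$ gives $\|Dc\|\le C\mathcal L$ and $\|Y_7\bar TDc-\Phi_7a\|\le C\mathcal L$. Consequently
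\[
\tfrac12\|\bar\Gamma Dc-a\|\le\|\Phi_7(\bar\Gamma Dc-a)\|\le C\mathcal L+6K\|Dc\|,
\]
and (\ref{master}) again follows from (\ref{maxima}).

\emph{Scores.} Define $H=\wh G^{-1/2}\Gamma'$ and $\widetilde H=\wh G^{1/2}G^{-1}\Gamma'$. Since $\wh r\le r$, the eigenvalues of $\Gamma'\Gamma$ are among those of $\Gamma\Gamma'$. Lemma \ref{trim}(b) and (\ref{delta}) thus give $\|\wh G^{-1/2}\|\le C\eta_r$. From (\ref{delta}) and $\|G^{-1/2}\Gamma'\|\le1$, we also get $\|H\|\le\sqrt2$ and
\[
\|\widetilde H-H\|=\|\wh G^{-1/2}G^{1/2}\Delta G^{-1/2}\Gamma'\|\le Cr/\sqrt n .
\]
For a unit vector $u$, use (\ref{master}) with $c=\wh G^{-1/2}u$ and $a=\Gamma c=H'u$. Then $\mathcal L\le C\eta_r$, which proves (\ref{r2}).

Next, $c=G^{-1}\Gamma'a$ minimizes $\|\Gamma c-a\|^2+c'\Omega c$. By (\ref{ridge}), the minimum satisfies
\begin{equation}\label{schur}
0\le a'(I-\Gamma G^{-1}\Gamma')a\le C\|Qa\|^2 .
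\end{equation}
For this $c$ we have $\mathcal L\le C\|Qa\|$, and (\ref{master}) becomes
\begin{equation}\label{lin}
\max_k|(\widetilde Ha)'\wh f_k-a'f_k|\le Ct_n\|Qa\| .
\end{equation}
This proves (\ref{r3}) with $h_i=\widetilde He_i$.

By (\ref{delta}), $\|H'H-\Gamma G^{-1}\Gamma'\|\le2\|\Delta\|$. Together with (\ref{schur}), this gives the stated bound on $\|H'H-I_r\|$. That bound is at most $1/2$ if $\lambda_r\ge C'\tau$ and $C'$ is large. In that case $H$ has rank $r$, so $\wh r=r$.

\emph{Loadings.} Given blocks 1 to 7, the vectors $x_{k,j}\wh f_k$ in block 8 are i.i.d.\ with mean
\[
\wh G^{-1/2}T'\Sigma^*e_j=Hb_j+\wh G^{-1/2}T'S^*e_j .
\]
By the Cauchy--Schwarz inequality, their coordinates have variance at most $72K^2M^2$. Lemma \ref{mom} and a union bound over at most $p^2$ coordinates place every $\wh b_j$ within $CM\sqrt{r\log p/n}$ of this mean, with probability at least $1-\gamma/8$.

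The vector $T'S^*e_j$ is the covariance of $T'\epsilon$ with $e_j'\epsilon$, so its norm is at most $5KM$ by Lemma \ref{trim}(a). By Lemma \ref{trim}(c), it is also at most $C\sqrt r\rho\|S^*\|_{1,v}$. Since $\|\wh G^{-1/2}\|\le C\eta_r$, this proves (\ref{r1}).

\emph{Common components.} Since $\|b_j\|\le M$, we also have $\|\wh b_j-\widetilde Hb_j\|\le C\omega_n$. Write
\[
\wh b_j'\wh f_k-b_j'f_k=\{(\widetilde Hb_j)'\wh f_k-b_j'f_k\}+(\wh b_j-\widetilde Hb_j)'\wh f_k .
\]
The first term is at most $Ct_n\rho$ in absolute value, by (\ref{lin}). For the second, (\ref{r2}) gives $\|\wh f_k\|\le\sqrt2\|f_k\|+Ct_n\eta_r$. This proves (\ref{r4}). The excluded events have total probability at most $7\gamma/8$. \qed

\subsection{Proofs of Corollaries \ref{any}, \ref{orig} and \ref{mix}}\label{pcor}

\emph{Corollary \ref{any}.} We have $\sqrt{\lambda_i}\,\eta_i=\min\{\sqrt{\lambda_i},1+\tau/\sqrt{\lambda_i}\}\le1+\sqrt\tau$. Hence $\rho\le\xi(1+\sqrt\tau)$. Insert this in (\ref{r4}), using $\eta_r\le1$ and $\max_k\|f_k\|\le Ct_n$. The last claim follows from $(np)^{-1/4}\le n^{-1/2}+p^{-1/2}$. \qed

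\medskip\noindent
\emph{Corollary \ref{orig}.} For a unit vector $w$, the Cauchy--Schwarz inequality for tensors gives
\[
\{E(w'\epsilon)^4\}^2=\langle E\epsilon^{\otimes4},w^{\otimes4}\rangle^2\le\|E\epsilon^{\otimes4}\|_F^2=E(\epsilon_1'\epsilon_2)^4=O(p^2).
\]
Also, $\|U'\epsilon\|\le\lambda_r^{-1/2}\|B'\epsilon\|$. With the tail conditions and the bounded loadings, this gives Assumption \ref{ass} for $q=4$, $\sigma=p^{1/4}$ and bounded $K,M$. Since $n\ge\sqrt p$, we have $\tau\asymp\sqrt p$, so $\eta_r$ and $\rho$ are $O(p^{1/2-\alpha})$. Finally, $\|S^*\|_{1,v}=O(p^\delta)$, and $\max_k\|f_k\|=O((\log n)^c)$ with probability tending to one. Substitution in Theorem \ref{upper} gives the three rates. \qed

\medskip\noindent
\emph{Corollary \ref{mix}.} We use the blocking argument of Yu (1994). By the definition of $\beta$ and induction, the thinned sample is within total variation distance $n'\beta(d)$ of an i.i.d.\ sample. Every event in the proof of Theorem \ref{upper}, except (\ref{maxima}), depends on the thinned sample alone. In (\ref{maxima}), each of $T$ and $\bar T$ is separated by at least $d$ time points from the observations to which it is applied. Each can thus be replaced by an independent copy at a cost of $\beta(d)$. Lemma \ref{basic}(b) needs no independence across $k$. The total additional probability is at most $(n'+2)\beta(d)\le n\beta(d)$. \qed

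\subsection{Proof of Theorem \ref{lower}}\label{plower}

Constants now depend only on $q$ and $r$. It is enough to obtain each summand in (\ref{l2}) and (\ref{l3}) separately. The first lemma deals with the unknown linear transformation.

\begin{Lemma}\label{list}
Let $\ell$ be uniform on $\{1,\dots,N\}$ with $N>r+1$, and let $\mu>0$. Let $\mathcal V\subset\R^N$ be an affine subspace of dimension at most $r$, computed from data $\mathcal D$. The probability that $\mu e_\ell$ is at sup-norm distance less than $\mu/(r+2)$ from $\mathcal V$ is at most $\{I(\ell;\mathcal D)+\log2\}/\log\{N/(r+1)\}$.
\end{Lemma}

\begin{proof}
Suppose that $r+2$ of the vectors $\mu e_l$ are that close to $\mathcal V$. Restrict their approximants to the corresponding coordinates and divide by $\mu$. The resulting square matrix has rank at most $r+1$ and is at spectral distance less than one from $I_{r+2}$, which is impossible. Now apply Lemma \ref{fano}.
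\end{proof}

The second lemma is a bound of a type familiar for Gaussian mixtures (see Wu and Zhou, 2021).

\begin{Lemma}\label{kl}
Let $P_\theta=\frac12N(\theta,I_n)+\frac12N(-\theta,I_n)$. Then $KL(P_\theta\|P_{\theta+te_k})\le Ct^2\min\{1,\|\theta\|^2+t^2\}$.
\end{Lemma}

\begin{proof}
The density of $P_\theta$ with respect to $N(0,I_n)$ is $e^{-\|\theta\|^2/2}\cosh(\theta'y)$. Call the divergence $\phi(t)$, and let $y\sim P_\theta$. Then $\phi(0)=\phi'(0)=0$ and
\[
\phi''(t)=1-E\big[y_k^2\{1-\tanh^2((\theta+te_k)'y)\}\big]\le1 .
\]
Since $Ey_k^2\ge1$, we also have $\phi''(t)\le E[y_k^2((\theta+te_k)'y)^2]$. If $\|\theta\|\le1$, this is at most $C\|\theta+te_k\|^2$. Integrating twice proves the claim.
\end{proof}

\emph{The models.} Form $r$ disjoint groups of $p_0=2\lfloor p/(2r)\rfloor$ variables. By (\ref{range}), the number $d_i=\lambda_i/\bar b_i^2$ lies in $[4,p_0/4]$. Column $i$ of $B$ will be supported on group $i$, with squared norm $\lambda_i$ and entries at most $\bar b_i$ in absolute value. Unless stated otherwise, it has $\lceil d_i\rceil$ equal non-zero entries.

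Let $(f,\epsilon)=s\,(g,z)$, where $g\sim N(0,I_r)$, $z\sim N(0,S^*)$ and the scalar $s>0$ are independent. We take $S^*=I_p$ except in the last construction. The scale $s$ is chosen as follows.
\begin{itemize}
\item If $q=\infty$, let $s=\bar s=1$ and $N=n$.
\item If $q<\infty$, let $N$ be a large constant and $\pi=2N/n$. Let $s=\bar s=\pi^{-1/q}$ with probability $\pi$. Otherwise, let $s$ take the value in $(0,1)$ that makes $Es^2=1$. Then $Es^q\le2$.
\end{itemize}
These models belong to $\mathcal P(\Lambda,\xi)$, and $\bar s\sqrt{\log N}\asymp t_n$. By Chebyshev's inequality, with probability at least $1-2/N$ there is a set $O$ of $N$ observations with $s_k=\bar s$. We condition on such scales and reveal them. The rescaled observations $x_k/s_k$ then follow the Gaussian model.

\emph{Hiding a score.} Fix $i$. Give one variable $j$ of group $i$ the loading $\bar b_i$. Give the others loadings $\pm\beta$ with independent fair signs, where $\beta^2=(\lambda_i-\bar b_i^2)/(p_0-1)\le\bar b_i^2$. Let $\mu=c_1\eta_i\sqrt{\log N}$ for a small constant $c_1\le1/2$.

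The values $(f_{k,i}/s_k)_{k\le n}$ have law $N(0,I_n)$. Consider a modified experiment in which they equal $v+\mu e_\ell$, with $v\sim N(0,I_n)$ and $\ell$ independent and uniform on $O$. The $\chi^2$ divergence of this law from $N(0,I_n)$ is $(e^{\mu^2}-1)/N\le N^{-1/2}$. The joint laws of loadings, factors and data in the two experiments are therefore within $N^{-1/4}$ in total variation.

In the modified experiment, reveal $v$ as well. Given $v$ and $\ell$, and after averaging over the signs, the rescaled series of the variables in group $i$ are independent. One has law $N(\bar b_i(v+\mu e_\ell),I_n)$, and the others have law $P_{\beta(v+\mu e_\ell)}$. The remaining variables carry no information on $\ell$. Comparing with $\mu=0$ and using Lemma \ref{kl}, we get
\[
I(\ell;\mathcal D)\le\tfrac12\bar b_i^2\mu^2+Cp_0\beta^2\mu^2\min\{1,n\beta^2\}
\le C\mu^2\Big(1+\min\Big\{\lambda_i,\frac{n\lambda_i^2}p\Big\}\Big)\le Cc_1^2\log N .
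\]
The last step uses $\eta_i\le1$ and, for $\lambda_i>1$, the bound $\eta_i^2\le C\{1/\lambda_i+p/(n\lambda_i^2)\}$.

Apply Lemma \ref{list} to $\mathcal V=\{(h'\wh f_k/\bar s-v_k)_{k\in O}:h\in\R^r\}$. For small $c_1$ and large $N$, the loss in (\ref{l1}) is below $\bar s\mu/(r+2)$ with probability at most $1/4$ in the modified experiment. In the original experiment, this probability is at most $1/4+N^{-1/4}+2/N\le1/2$. The same bound then holds for some fixed choice of signs, which proves (\ref{l1}). Taking for $\mathcal V$ the single point $(\wh\chi_{jk}/(\bar b_i\bar s)-v_k)_{k\in O}$ gives the term $t_n\bar b_i\eta_i$ in (\ref{l2}).

\emph{Hiding a loading.} For $0<\mu\le\bar b_i$, let column $i$ be $w+\mu e_\ell$. Here $w$ has $\lceil d_i\rceil$ equal non-zero entries in the first half of group $i$ and $\|w\|^2=\lambda_i-\mu^2$. The index $\ell$ is uniform on the second half of the group, which we call $O'$.

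Take $i=1$ and $\mu=c_1\bar\omega$, and reveal the factors. Then $I(\ell;\mathcal D)\le n\mu^2/2\le c_1^2\log p$, while $|O'|\ge p/(4r)$. Lemma \ref{list} with $\mathcal V=\{(h'\wh b_j)_{j\in O'}:h\in\R^r\}$ gives the term $\bar\omega$ in (\ref{l3}).

Let $k^*$ maximize $|f_{k,1}|$ over $O$. For large $N$, we have $|f_{k^*,1}|\ge\bar s\sqrt{\log N}$ with probability at least $7/8$. Lemma \ref{list} with the single point $(\wh\chi_{jk^*}/f_{k^*,1})_{j\in O'}$ gives the term $t_n\bar\omega$ in (\ref{l2}).

Finally, let $\lambda_r\ge1$. Take $i=r$, $\mu=\bar b_r/(4\lambda_r)$ and
\[
S^*=I_p-\mu(we_\ell'+e_\ell w')-\mu^2e_\ell e_\ell' .
\]
Since $\sum_j|w_j|\le\sqrt{2d_r\lambda_r}=\sqrt2\lambda_r/\bar b_r$, we have $\|S^*-I_p\|_{1,v}\le\sqrt2/4+1/16<1/2$. The model is thus in the class. The matrix $\Sigma^*$ does not depend on $\ell$, so $I(\ell;\mathcal D)=0$ when the factors are not revealed. Lemma \ref{list} gives the term $\bar b_r/\lambda_r$ in (\ref{l3}). \qed

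\subsection{Proofs of Corollary \ref{minimax} and Proposition \ref{pca}}\label{plast}

\emph{Corollary \ref{minimax}.} Use Theorem \ref{upper} with $\gamma=1/4$, padding the estimates with zeros if $\wh r<r$. The bound (\ref{r3}) matches (\ref{l1}). In the class, $|b_{j,i}|\le M\bar b_i$, so $\rho\le C\bar\rho$.

If $\bar b_1\le\sqrt{\log p/n}$, the zero estimates match (\ref{l2}) and (\ref{l3}). Otherwise, (\ref{r4}) matches (\ref{l2}), and it remains to treat the loadings. Since $\lambda_r\ge C'\tau$, we may take $A=H^{-1}$. In this range $\bar b_i\eta_i$ is non-increasing in $\lambda_i$, so
\[
\eta_r\bar\rho=\bar b_r\eta_r^2\le C\Big(\frac{\bar b_r}{\lambda_r}+\frac{\bar b_r\,p}{n\lambda_r^2}\Big).
\]
If $\lambda_r\ge p/n$, the second term is at most the first. If $\lambda_r\ge\xi^2p$, then $\bar b_r\le\lambda_r/\sqrt p$, and the second term is at most $n^{-1/2}$. In both cases (\ref{r1}) matches (\ref{l3}). \qed

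\medskip\noindent
\emph{Proposition \ref{pca}.} Let $X$ and $Z$ have rows $x_k'$ and $z_k'$. The common part of $X$ has norm $O_p(\sqrt{n\lambda_1})=o_p(\sqrt p)$, and $\|ZZ'/p-I_n\|=o_p(1)$ because $n=o(p)$. Hence $\|XX'/p-\mathrm{diag}(s_k^2)\|=o_p(1)$.

The unit leading eigenvector $v$ of $XX'$ therefore has vanishing mass on the set $\{k:s_k^2=1/2\}$. The PCA scores are proportional to $v$, so the infimum in the statement equals
\[
\frac1n\Big\{\sum_kf_k^2-\Big(\sum_kv_kf_k\Big)^2\Big\}\ge\frac1n\sum_{k:\,s_k^2=1/2}f_k^2-o_p(1)=\frac12-o_p(1).
\]
Assumption \ref{ass} holds with $q=\infty$, $\sigma=1$ and bounded $K,M$. Thus $\tau\asymp p^{1/4}$ and $\eta_1\asymp p^{-1/12}$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.} 50.
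\item Agterberg, J., Lubberts, Z. and Priebe, C. (2022). Entrywise estimation of singular vectors of low-rank matrices with heteroskedasticity and dependence. \emph{IEEE Trans. Inform. Theory} 68.
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71.
\item Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{J. Econometrics} 235.
\item Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Ann. Statist.} 49.
\item Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46.
\item Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51.
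\item Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.
\item Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{Proc. ITCS}.
\item Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117.
\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75.
\item Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
\item Farn\`e, M. and Montanari, A. (2021). Large factor model estimation by nuclear norm plus $l_1$ norm penalization. arXiv:2104.02422.
\item Keshavan, R., Montanari, A. and Oh, S. (2010). Matrix completion from a few entries. \emph{IEEE Trans. Inform. Theory} 56.
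\item Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19.
\item Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.
\item Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{J. Econometrics} 168.
\item Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.} arXiv:1606.03557.
\item Tran, B. and Vu, V. (2025). Fast exact recovery of noisy matrix from few entries: the infinity norm approach. arXiv:2501.19224.
\item Wu, Y. and Zhou, H. H. (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. \emph{Math. Stat. Learn.} 4.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.
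\item Zhou, Y. and Chen, Y. (2025). Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. \emph{Ann. Statist.} 53.
\item Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\end{list}
\end{document}
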